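# Correcting the Degree Bias of an Unknown Crawler in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a random graph with given degrees, the bias of Breadth First Search (BFS) can be corrected once the fraction $f$ of covered nodes is known. The user of a crawled data set, however, may know neither $f$, nor the crawling rule, nor the order of the visits. Is a correction still possible?

We show that in the configuration model it is, for every single-seed crawler that learns the degree of a node only by visiting it. The crawler may know the true degree distribution and try to mislead us. Our estimator reads the degree of the seed and two histograms: the degrees of the visited nodes, and the numbers of times the unvisited nodes were listed.

Let the crawler visit $m$ of $n$ nodes. For every non-degenerate limiting degree distribution with a finite mean, we consistently recover both this distribution and $f$ when $m/n$ is bounded away from zero. If the second moment also converges, $m\gg\sqrt n$ suffices for the distribution. In uniformly supercritical graphs with a known constant degree bound, the error in the distribution is $O(\sqrt{\log n/m})$. For $m\gg\sqrt{n\log n}$, the relative error in $f$ is then $O(\sqrt{n\log n}/m)$. For $m\le n/100$, both rates are optimal up to a factor $\sqrt{\log n}$, even for an analyst who designs the crawler.

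## I. Introduction

Large networks are often measured by crawling. One downloads the neighbor list of a node, picks some listed node, and repeats. The resulting sample is typically biased toward high degrees.

Kurant, Markopoulou and Thiran [1] computed this bias for BFS in the random graph with a given degree distribution. BFS collects a share

$$1-(1-t)^k \tag{1}$$

of the nodes of degree $k$, where the parameter $t$ is determined by the covered fraction $f$. Dividing by (1) removes the bias. The same formula covers the other traversals that they describe by a queue of edge ends, such as Depth First Search and Forest Fire.

This correction needs two facts that are not part of the sample. The first is $f$, which amounts to the size of the network. The second is that the crawler obeys (1). But a real crawler sees the names of nodes before it visits them, and can act on those names. For instance, it may prefer the nodes that were listed most often [2]. It may also discard each new name for good with probability $1/2$ and exhaust the rest, which multiplies (1) by $1/2$. Its rule may even change during the crawl, in response to the degrees seen so far.

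We therefore ask what can be done with the data alone. *Given the neighbor lists collected by an unknown crawler, in no particular order, can we recover the degree distribution and the size of the graph?* Reweighting by inclusion probabilities is not available, because these depend on the rule. It is not even clear that the question is well posed, since two crawlers on two very different graphs might return similar data.

*Contributions.* First, we give one estimator for all crawlers. It maximizes an explicit function of two histograms, and it can be read as the correction of [1] applied to the listed nodes instead of the visited ones.

Second, we prove that it is consistent, uniformly over crawlers and stopping rules. For non-degenerate degree distributions and positive coverage, convergence of the mean degree is the only moment condition. With a convergent second moment, much smaller samples suffice for the degree distribution and for averages of bounded node properties.

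Third, for supercritical graphs of bounded degree, we prove error rates and nearly matching lower bounds. In this class, not knowing the rule and the order costs at most a factor of order $\sqrt{\log n}$ in the worst-case error, for crawls that cover up to $1\%$ of the nodes.

The proofs use the order of the visits, although the estimator never sees it. We show that the lost record of the crawl must look typical both for the true graph and for the estimated one. We then show that no record can be typical for two substantially different graphs.

*Scope.* All results concern static, undirected random graphs with given degrees. Node names carry no information, and degrees are hidden until the visit. The data must include the links to unvisited nodes. We report no experiments and make no claim about clustered or assortative networks.

*Outline.* Section II reviews related work, and Section III defines the model. Section IV presents the estimator and the theorems. Section V analyzes the likelihood. Sections VI and VII complete the proofs for unbounded and bounded degrees. Section VIII gives recommendations, and Section IX concludes.

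## II. Related Work

*Correcting a known design.* Besides [1], the closest correction is that of Gile [3], who treats Respondent-Driven Sampling as successive sampling proportional to degree; see [4] for recent developments. Bickel, Nair and Wang [5] analyzed maximum likelihood under successive sampling. In all these works the form of the design is given.

*Estimating the size.* Handcock, Gile and Mar [6] infer the population size from the ordered degree sequence of a successive sample. Repeated encounters are used for random walks in [7], and the links of a referral sample are used in [8], [9]. Sapargali, Buttazzo and Kauermann [10] estimate the density of an Erdős–Rényi graph from a snowball sample. Each of these methods is built for a particular design. Xu et al. [11] estimate an unknown sampling rate from uniform node samples, and report that their method fails on crawls.

*Adaptive designs.* Avrachenkov et al. [2] use the number of times a node was listed to predict its degree and steer the crawl. It is well known that an adaptive link-tracing rule cancels from the likelihood [12], [13], and this is our starting point. Cancellation does not imply consistency, because an adaptive rule may avoid the informative observations. To our knowledge, no earlier result recovers the degree distribution and the size uniformly over all crawlers.

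*Techniques.* The random indices on edge ends come from Kim [14] and Achlioptas et al. [15], and were applied to BFS in [1]. Deriving consistency from exponentially reliable tests is a classical idea, found for example in Schwartz [16]. We combine it with a count of the possible histograms, as in the method of types.

## III. Graph Model and Crawlers

### A. Graph model

The graph has a seed of degree $d_0\ge1$ and $N_k$ further nodes of degree $k$, for $k\ge1$. We write $N=(N_k)$ and

$$n=\sum_k N_k,\qquad z=d_0+\sum_k kN_k .$$

Each node has as many *stubs* as its degree. The total $z$ is even, and the stubs are paired uniformly at random. Loops and multiple edges are allowed. The seed is excluded from all node counts below.

### B. Crawlers

A *visit* to $v$ reveals its degree $k_v$. It then reveals, one edge at a time, the node at the other end of each still unmatched stub of $v$. A node is *discovered* when it first appears, and nodes are named in the order of discovery. The discovered but unvisited nodes form the *frontier*. The number of revealed edges at a frontier node is its number of *hits*. The ordered record of everything revealed is the *log* $H$.

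A *crawler* first visits the seed. After each visit, it either stops or selects a frontier node to visit next. Its decisions may depend on the log, on $N$, and on private randomness. Our bounds are uniform over crawlers, so we condition on this randomness and treat the rule as a fixed function of the log. We write $\mathbb P_N$ for the law of the crawl.

### C. The data

The analyst receives only $d_0$ and the histograms $S$ and $Y$ of Table I. They determine the number $\ell$ of revealed edges, because

$$2\ell=d_0+\sum_k kS_k+\sum_j jY_j. \tag{2}$$

Note that $z\ge 2\ell\ge 2m$.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $S_k$ | number of visited nodes of degree $k$ |
| $Y_j$ | number of frontier nodes with $j$ hits at the end of the log |
| $m=\sum_kS_k$, $\ f=m/n$ | sample size and covered fraction |
| $D_i$, $\ D_{k,i}$ | nodes, and nodes of degree $k$, discovered by the first $i$ edges |
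| $i_v$, $\ j_v$ | edges revealed, and hits of $v$, when the visit to $v$ begins |

Throughout, $\Vert\cdot\Vert$ is the sum of the absolute values of the coordinates.

## IV. Correcting for an Unknown Bias

### A. The estimator

Let $\Delta\le\infty$ be a known bound on the degrees. A *candidate* is a finitely supported vector $\lambda=(\lambda_k)_{k\ge1}$ of nonnegative reals that vanishes for $k>\Delta$. Define

$$\Lambda_\lambda(t)=\sum_k\lambda_k\big(1-(1-t)^k\big),\qquad
\rho^\lambda_{k|j}(t)=\frac{\lambda_k\binom kj(1-t)^{k-j}}{\sum_r\lambda_r\binom rj(1-t)^{r-j}}. \tag{3}$$

For $0<t\le1$, let

$$\Psi(\lambda,t)=\ell\log\big(1-(1-t)^2\big)+\sum_kS_k\log\lambda_k+\sum_jY_j\log\sum_k\lambda_k\binom kj(1-t)^{k-j}-\Lambda_\lambda(t), \tag{4}$$

with $0\log0=0$. We show in Section V-A that $\Psi$ is bounded above. Let $(\widehat N,\widehat t\,)$ be a point at which $\Psi$ is within $1$ of its supremum, chosen as a function of $(d_0,S,Y)$. Our estimates are

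$$\widehat n=\sum_k\widehat N_k,\qquad \widehat p_k=\widehat N_k/\widehat n,\qquad \widehat f=m/\widehat n .$$

For fixed $t$, the function $\Psi$ is concave in $\lambda$. The optimization is thus a one-dimensional search over concave problems. Differentiating and using (2), we find that a maximizer with $t<1$ satisfies

$$\lambda_k=\frac{S_k+\sum_jY_j\,\rho^\lambda_{k|j}(t)}{1-(1-t)^k},\qquad
2\ell=\Big(d_0+\sum_kk\lambda_k\Big)\big(1-(1-t)^2\big). \tag{5}$$

The first equation imputes degrees to the frontier and then divides by (1). The second replaces the knowledge of $f$. Our guarantees concern the global optimization of (4). We do not claim that (5) has a unique solution.

### B. Guarantees (Main Result)

**Theorem 1.** *Take $\Delta=\infty$. Let $n\to\infty$ with $N_k/n\to p_k$ for every $k$, where $p$ is a probability distribution that charges at least two degrees. Assume that $z/n\to\langle k\rangle=\sum_kkp_k<\infty$.*

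*(a) For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and every crawler,*
$$\mathbb P_N\big(m\ge\varepsilon n\ \text{ and }\ \Vert\widehat N-N\Vert>\varepsilon n\big)\le e^{-cn}.$$

*(b) Assume also that $(d_0^2+\sum_kk^2N_k)/n\to\sum_kk^2p_k<\infty$, and let $a_n/\sqrt n\to\infty$. Then for every $\varepsilon>0$, uniformly over crawlers,*
$$\mathbb P_N\big(m\ge a_n\ \text{ and }\ \Vert\widehat p-p\Vert>\varepsilon\big)\to0 .$$

Part (a) gives the consistency of both $\widehat p$ and $\widehat f$. It includes power laws with any exponent above $2$.

Theorem 1 also holds for the uniform simple graph with these degrees. Indeed, the pairing is simple with probability $e^{-o(n)}$ under the hypotheses of (a) [17], and with probability bounded away from zero under those of (b) [18].

**Theorem 2.** *Let all degrees be at most $\Delta<\infty$, let $n\ge2$, and assume that $\sum_kk(k-2)N_k\ge\kappa n$ with $\kappa>0$. Put $p=N/n$. There is $C=C(\Delta,\kappa)$ such that, for every crawler, with probability at least $1-1/n$,*
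$$\Vert\widehat p-p\Vert\le C\sqrt{\frac{\log n}{m}},$$
*and, if $m\ge C\sqrt{n\log n}$, also*
$$\Big|\frac{\widehat n}{n}-1\Big|\le C\,\frac{\sqrt{n\log n}}{m}.$$

A crawler may stop at the first moment when our estimate is wrong. Hence both theorems hold simultaneously for all the stages of a crawl.

**Theorem 3.** *There is $c>0$ with the following property. Let $n$ be a large multiple of $4$, and let $1\le m_0\le n/100$. Fix a crawling rule that makes at most $m_0$ visits after the seed, and any estimators, which may use this rule and the full log. Consider the histograms with degrees $3$ and $4$ and between $n$ and $2n$ nodes.*

*For one of them, the error in the degree distribution is at least $c/\sqrt{m_0}$ with probability at least $1/3$. For one of them, the relative error in the size is at least $c\min(1,\sqrt n/m_0)$ with probability at least $1/3$.*

## V. Analyzing the Likelihood

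Fix the crawling rule. For a candidate $\lambda$, let $\mathbb Q_\lambda$ be the law of the crawl when the same rule is run on a graph whose degree counts are independent Poisson variables with means $\lambda_k$. The seed still has degree $d_0$. If the number of stubs is odd and the last stub has to be matched, the crawl aborts.

In statements about $\mathbb Q_\lambda$, the symbols $N$ and $z$ refer to the realized histogram. For the true histogram $N$, let

$$\theta=\prod_k e^{-N_k}N_k^{N_k}/N_k!\,.$$

Then $\mathbb P_N$ is $\mathbb Q_N$ conditioned on an event of probability $\theta$.

### A. The probability of a log

**Lemma 1.** *For every final log $H$ that is possible under $\mathbb P_N$, the estimate $\widehat N$ computed from $H$ satisfies*
$$\mathbb Q_{\widehat N}(H)\ \ge\ \frac{\theta}{3(z+1)}\,\mathbb P_N(H).$$

*Proof:* The stubs of a visited node are processed in a fixed order. The $i$th edge selects its second stub uniformly among $z-2i+1$ stubs. Therefore, for any log $H$ that ends with a completed visit, the probability that the crawl passes through $H$ is

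$$\mathbb P_N(H)=\frac{A(H)\,W(N)}{(z-1)(z-3)\cdots(z-2\ell+1)}, \tag{6}$$

where

$$W(N)=\sum_\phi\ \prod_{v\text{ visited}}1_{\{k_{\phi(v)}=k_v\}}\prod_{v\text{ in the frontier}}\binom{k_{\phi(v)}}{\text{hits of }v}.$$

The sum is over the injections $\phi$ of the discovered names into the non-seed nodes. The factor $A(H)$ accounts for the decisions of the rule, the choices of stubs at the seed and at visited nodes, and the orderings of the hits at frontier nodes. With the rule fixed, it does not depend on the histogram.

If $W(N)>0$, then $F=z-2\ell\ge0$, and

$$I(F):=\int_0^1u^F(1-u^2)^{\ell-1}du=\frac{2^{\ell-1}(\ell-1)!}{(z-1)(z-3)\cdots(z-2\ell+1)} .$$

So $\mathbb P_N(H)=A_1(H)W(N)I(F)$, where $A_1(H)$ is again free of the histogram. Moreover,

$$\frac{2\ell}{z+1}\,I(F)\ \le\ \max_{0\le u\le1}u^F(1-u^2)^\ell\ \le\ 2\ell\, I(F). \tag{7}$$

The left side equals $\int_0^1u^F(1-u^2)^\ell du$, which gives the first inequality. The second follows from $(1-u^2)^\ell=\int_u^12\ell s(1-s^2)^{\ell-1}ds$.

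The number $F$ counts the unmatched stubs at frontier nodes and at undiscovered nodes. Hence the formula for factorial moments of Poisson variables gives

$$\mathbb E_{\mathbb Q_\lambda}\big[Wu^F\big]=\prod_k\lambda_k^{S_k}\ \prod_j\Big(\sum_k\lambda_k\binom kju^{k-j}\Big)^{Y_j}e^{-\Lambda_\lambda(1-u)}. \tag{8}$$

In other words, $e^{\Psi(\lambda,1-u)}=\mathbb E_{\mathbb Q_\lambda}[Wu^F(1-u^2)^\ell]$. By the upper bound in (7),

$$\mathbb Q_\lambda(H)\ge\frac{A_1(H)}{2\ell}\,e^{\Psi(\lambda,t)}\quad\text{for all }\lambda\text{ and }t.$$

In particular, $\Psi$ is bounded above. Now take $\lambda=N$ and keep only the outcome $N$ in the expectation. The lower bound in (7) gives

$$\frac{A_1(H)}{2\ell}\,\sup_te^{\Psi(N,t)}\ge\frac{\theta}{z+1}\,\mathbb P_N(H).$$

The lemma follows, because $\Psi(\widehat N,\widehat t\,)\ge\sup\Psi-1$. $\square$

### B. The clock

Following [14], [15], [1], give every stub an independent uniform index in $[0,1]$. Match the stub being processed to the other unmatched stub of smallest index. Let $t_i$ be the index selected by the $i$th edge, with $t_0=0$. We call $(t_i)$ the *clock*. Neither the crawler nor the analyst sees it.

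After $i$ edges, the indices of the unmatched stubs are independent and uniform on $(t_i,1]$. So the pairing is uniform and, given the histogram,

$$1-t_i=\prod_{r\le i}V_r^{1/(z-2r+1)}, \tag{9}$$

where the $V_r$ are independent uniform variables, independent of the log. A node is discovered by the first $i$ edges exactly when one of its indices is at most $t_i$.

**Lemma 2.** *Under $\mathbb Q_\lambda$, given the log and the clock up to the choice of the node $v$ to be visited, the degree $k_v$ has the law $\rho^\lambda_{\cdot|j_v}(t_{i_v})$.*

*Proof:* Let $H$ be the current log, with $\ell=i_v$ edges. By (9), the density of $(t_1,\dots,t_\ell)$ given the histogram is

$$(1-t_\ell)^{z-2\ell}\prod_{i<\ell}(1-t_i)\prod_{i\le\ell}(z-2i+1).$$

Multiplying by (6) cancels the last product. The joint density thus depends on the histogram only through $W(1-t_\ell)^F$. Now compute (8) with the degrees of the frontier nodes prescribed. A frontier node with $j$ hits and degree $k$ contributes the separate factor $\lambda_k\binom kj(1-t_\ell)^{k-j}$, as claimed. $\square$

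### C. Typical runs

A *run* is a complete outcome: the histogram, the indices and the resulting crawl. Let $a$ be a positive integer, $0<\tau\le a$ and $K\ge1$. A run that is possible under $\mathbb Q_\lambda$ is *$(a,\tau,K)$-typical for $\lambda$* if the following hold for all $i\le\min(a,\ell)$ and all $j,k\le K$.

- **(T1)** $\big|\frac z2\big(1-(1-t_i)^2\big)-i\big|\le\tau$.
- **(T2)** $|D_i-\Lambda_\lambda(t_i)|\le\tau$ and $\big|D_{k,i}-\lambda_k\big(1-(1-t_i)^k\big)\big|\le\tau$.
- **(T3)** $\Big|\sum_{v:\ j_v=j,\ i_v\le i}\big(1_{\{k_v=k\}}-\rho^\lambda_{k|j}(t_{i_v})\big)\Big|\le\tau$, where the sum is over visited nodes.

Note that (T1) implies $t_i\le4a/z$.

**Lemma 3.** *There are absolute constants $C,c>0$ such that, for every $\lambda$ and every crawler, the $\mathbb Q_\lambda$-probability of an atypical run is at most $C(a+K^2)e^{-c\tau^2/a}$.*

*Proof:* For (T1), condition on $z$. If $z$ is odd, then by (9) the variable $1-(1-t_i)^2$ is distributed as the $i$th smallest of $(z-1)/2$ uniform variables. If $z$ is even, it lies stochastically between the corresponding order statistics for $z/2$ and $z/2-1$ variables, where a missing order statistic is read as $1$. Apply the binomial Chernoff bound and sum over $i\le a$.

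For (T2), the smallest indices of the nodes form a Poisson process with mean function $\Lambda_\lambda$. So $D_i=\Pi(\Lambda_\lambda(t_i))$ for a unit-rate Poisson process $\Pi$. Except with probability $2e^{-c\tau^2/a}$, we have $|\Pi(x)-x|\le\tau$ for all $x\le3a$. In that case $D_i\le a$ forces $\Lambda_\lambda(t_i)<3a$, and the bound follows. The same argument applies to each degree separately.

For (T3), Lemma 2 shows that the sum is a martingale in the number of visits. It has at most $a$ terms, each bounded by $1$. Apply the maximal form of Azuma's inequality. $\square$

### D. The lost log is typical for the estimate

The next lemma applies to any notion of a typical run.

**Lemma 4.** *Suppose that, for every candidate $\lambda$, the runs that are not typical for $\lambda$ have $\mathbb Q_\lambda$-probability at most $\beta$. Then, with $\mathbb P_N$-probability at least $1-\Gamma\beta$, the true run is typical for $N$, and its log is also the log of some run that is typical for $\widehat N$. Here $\Gamma$ does not depend on the crawler, and*
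$$\log\Gamma=O\big(\min(\sqrt z,\ \Delta\log z)\big).$$

*Proof:* The first property fails with probability at most $\beta/\theta$.

Let $M$ be the number of nonnegative integer vectors $(x_k)_{k\le\Delta}$ with $\sum_kkx_k\le z$. By (2), the pair $(S,Y)$ takes at most $M^2$ values under $\mathbb P_N$, and hence so does $\widehat N$. Fix one such value $\lambda$. The final logs that belong to no run typical for $\lambda$ have total $\mathbb Q_\lambda$-probability at most $\beta$. By Lemma 1, those among them that give $\widehat N=\lambda$ have total $\mathbb P_N$-probability at most $3(z+1)\beta/\theta$.

Stirling's formula gives $1/\theta\le\prod_k(N_k+1)^2$. This is at most $M^2$, because $M$ counts in particular all the vectors $x\le N$. Summing over $\lambda$, we may take $\Gamma=4(z+1)M^4$. Finally, $M\le(z+1)^\Delta$, and the standard bound on the number of integer partitions gives $M\le(z+1)e^{\pi\sqrt{2z/3}}$. $\square$

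From now on we compare two runs that share one log. A tilde marks the quantities of the run that is typical for $\lambda=\widehat N$. The numbers $D_i$, and $i_v,j_v,k_v$ for visited nodes, are common to both runs.

## VI. Unbounded Degrees

We now prove Theorem 1. Among the nodes visited with a given number of hits, high degrees become rarer as the clock advances, and the crawler cannot influence this drift. The drift forces the two clocks to agree. The rate at which new nodes are discovered then identifies the degrees.

### A. Reduction to a deterministic statement

In part (a), put $a=\lceil\varepsilon n\rceil$. In part (b), we may decrease $a_n$, so let $a\le a_n$ be an integer with $\sqrt n\ll a\ll n$.

Call a true run with $m\ge a$ *$\eta$-good* if the conclusion of Lemma 4 holds for $(a,\eta a,1/\eta)$-typicality. Fix $\eta\in(0,1)$. By Lemmas 3 and 4, the probability that $m\ge a$ and the run is not good is at most $\exp(O(\sqrt n)-c\eta^2a)$.

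In part (b), we also fix a large $K_0$ and add a requirement: the nodes of degree above $K_0$ discovered by the first $a$ edges have total degree at most $a/4$. In a typical run, each such node has an index at most $4a/z$. By Markov's inequality, the requirement adds at most $16\sum_{k>K_0}k^2N_k/z$ to the failure probability. Since the second moments converge, this is arbitrarily small for large $K_0$, uniformly in $n$.

It now suffices to show that the error tends to zero along every sequence of $\eta_n$-good runs with $n\to\infty$ and $\eta_n\to0$. The error is $\Vert\widehat N-N\Vert/n$ in (a) and $\Vert\widehat p-p\Vert$ in (b). Indeed, it then follows that some fixed $\eta$ forces an error below $\varepsilon$ for all large $n$. We fix such a sequence and pass to subsequences freely.

### B. Limits

We may assume that $z/a\to\zeta$ and $\tilde z/a\to\tilde\zeta$, both in $[2,\infty]$. Here $\zeta=\langle k\rangle/\varepsilon$ in (a), and $\zeta=\infty$ in (b). Put

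$$u(x)=\sqrt{1-2x/\zeta},\qquad \tilde u(x)=\sqrt{1-2x/\tilde\zeta},\qquad 0\le x\le1 .$$

Both functions are positive on $[0,1)$. By (T1), uniformly in $i\le a$,

$$1-t_i=u(i/a)+o(1),\qquad 1-\tilde t_i=\tilde u(i/a)+o(1).$$

By (T2) for the true run, $D_i/a=d(i/a)+o(1)$, where

$$d(x)=\varepsilon^{-1}\sum_kp_k\big(1-u(x)^k\big)\ \text{ in (a)},\qquad d(x)=x\ \text{ in (b)}.$$

In both cases $d(x)=x+o(x)$ as $x\to0$.

For each $j$ and $k$, place mass $1/a$ at the point $i_v/a$ for every visit with $i_v\le a$, $j_v=j$ and $k_v=k$. These measures have total mass at most $1$, so we may assume that they converge weakly to measures $w_{jk}$ on $[0,1]$. We record two properties.

- If $p_k=0$, then $w_{jk}=0$. Indeed, $D_{k,a}/a\le4kN_k/z+o(1)$ by (T2).
- If $k>j$, then $w_{jk}$ has no atoms. Indeed, each such visit reveals at least one edge, so $w_{jk}$ is dominated by Lebesgue measure.

### C. Some visits are informative

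We claim that there are $j\ge1$ and distinct degrees $k_1>j$ and $k_2\ge j$ in the support of $p$ with $w_{jk_1}\ne0$.

The seed reveals $o(a)$ edges, and a visit to $v$ reveals at most $k_v-j_v$. Also, at most $i-D_i$ visits have $j_v\ge2$ and $i_v\le i$, because a second hit discovers no node. There are three cases.

*1) Part (a), $p$ has unbounded support.* Choose $K$ so that the nodes of degree above $K$ have at most $a/4$ stubs for large $n$. Visits with $j_v<k_v\le K$ then reveal at least $a/2$ of the first $a$ edges. So $w_{jk_1}\ne0$ for some $j<k_1\le K$. Take any $k_2>k_1$ in the support.

*2) Part (a), $p$ is supported on $[1,K]$.* The nodes of degree above $K$ have $o(a)$ stubs. Among the first $xa$ edges, visits with $j_v\ge2$ reveal at most $K(x-d(x))a+o(a)$. For a small fixed $x$, this is less than $xa/2$. So $w_{1k_1}\ne0$ for some $1<k_1\le K$. Take $j=1$, and let $k_2$ be any other degree in the support.

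*3) Part (b).* Only $o(a)$ visits have $j_v\ge2$ and $i_v\le a$. Visits to nodes of degree above $K_0$ reveal at most $a/4$ of the first $a$ edges. So $w_{1k_1}\neq0$ for some $1<k_1\le K_0$, and we finish as in case 2.

### D. The two clocks agree

By (3),

$$\rho^\lambda_{k_2|j}(t)=\tilde\gamma_n\,(1-t)^{k_2-k_1}\rho^\lambda_{k_1|j}(t),\qquad
\tilde\gamma_n=\frac{\lambda_{k_2}\binom{k_2}j}{\lambda_{k_1}\binom{k_1}j}.$$

Here $\lambda_{k_1}>0$, because the log contains a visited node of degree $k_1$.

For each visit with $j_v=j$ and $i_v\le a$, place mass $\rho^\lambda_{k|j}(\tilde t_{i_v})/a$ at $i_v/a$. By (T3), these measures also converge to $w_{jk}$. Integrate the identity above against continuous functions with compact support in $(0,1)$. Since $w_{jk_1}$ charges $(0,1)$, the numbers $\tilde\gamma_n$ have a finite limit $\tilde\gamma$, and

$$w_{jk_2}=\tilde\gamma\,\tilde u^{\,k_2-k_1}\,w_{jk_1}\quad\text{on }(0,1).$$

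The true run gives in the same way $w_{jk_2}=\gamma\,u^{k_2-k_1}w_{jk_1}$, with $\gamma>0$ because $p_{k_1},p_{k_2}>0$.

Hence $\tilde u/u$ is constant almost everywhere with respect to a nonzero measure without atoms. But

$$\Big(\frac{\tilde u(x)}{u(x)}\Big)^2=\frac{1-2x/\tilde\zeta}{1-2x/\zeta}$$

is injective in $x$ unless $\tilde\zeta=\zeta$. Therefore $\tilde\zeta=\zeta$.

### E. Identifying the degrees

*1) Part (a).* The two clocks have the same limit. By (T2) for both runs and the monotonicity of $\Lambda_\lambda$,

$$\Lambda_\lambda(t)/n\ \to\ 1-\sum_kp_k(1-t)^k\qquad\text{for }0<t<1-u(1).$$

Since $\Lambda_\lambda(t)\ge t\Vert\lambda\Vert$, the ratio $\Vert\lambda\Vert/n$ is bounded. We may assume that it tends to some $b$, and that $\lambda_k/n\to b_k$ for every $k$. Then

$$b-\sum_kb_k(1-t)^k=1-\sum_kp_k(1-t)^k$$

on an interval. Comparing the coefficients of these power series gives $b=1$ and $b_k=p_k$. By Scheffé's lemma, $\Vert\lambda-N\Vert/n\to0$.

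*2) Part (b).* Now $\tilde\zeta=\infty$, so $\tilde t_a\to0$, and (T1) gives $\tilde z\tilde t_i/a=i/a+o(1)$. By (T2), the increasing concave functions $x\mapsto\Lambda_\lambda(xa/\tilde z)/a$ converge to $x$ on $(0,1)$. Their derivatives therefore converge to $1$, locally uniformly. So, for $i/a$ in a compact subset of $(0,1)$,

$$\rho^\lambda_{k|1}(\tilde t_i)=\frac{k\lambda_k(1-\tilde t_i)^{k-1}}{\Lambda_\lambda'(\tilde t_i)}=(1+o(1))\,\frac{k\lambda_k}{\tilde z}.$$

Likewise, $\rho^N_{k|1}(t_i)\to kp_k/\langle k\rangle$. By Section VI-C, some compact interval in $(0,1)$ contains $i_v/a$ for at least a constant times $a$ visits with $j_v=1$. Applying (T3) to these visits in both runs, we obtain

$$\lambda_k/\tilde z\to p_k/\langle k\rangle\quad\text{for every }k.$$

It remains to bound the tail. We have

$$\big(1-(1-\tilde t_a)^K\big)\sum_{k>K}\lambda_k\ \le\ \Lambda_\lambda(\tilde t_a)=(1+o(1))\,\tilde z\tilde t_a,$$

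so $\limsup\sum_{k>K}\lambda_k/\tilde z\le1/K$. Hence $\Vert\lambda/\tilde z-p/\langle k\rangle\Vert\to0$. Normalizing gives $\Vert\widehat p-p\Vert\to0$, which completes the proof of Theorem 1. $\square$

### F. Other node properties

Let $x(v)\in[0,1]$ be fixed before the stubs are paired, and let it be shown to the crawler when $v$ is visited. Let $\bar x_k$ be its mean over the visited nodes of degree $k$, with $\bar x_k=0$ if there are none.

**Corollary 1.** *Under the hypotheses of Theorem 1(b), for every $\varepsilon>0$ and uniformly over crawlers,*
$$\mathbb P_N\Big(m\ge a_n\ \text{ and }\ \Big|\sum_k\widehat p_k\bar x_k-\frac1n\sum_vx(v)\Big|>\varepsilon\Big)\to0 .$$

*Proof:* Nodes of equal degree are exchangeable. So the values seen at degree $k$ can be generated by reading a uniformly random ordering of all the values at that degree. The crawler could produce these orderings privately, and hence Theorem 1(b) applies.

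The application of (T3) in Section VI-E also shows that $S_k\to\infty$ along good runs whenever $p_k>0$. Hoeffding's inequality for sampling without replacement, summed over all large sample sizes, then shows that $\bar x_k$ approaches the true mean at degree $k$. Summing over $k$ finishes the proof. $\square$

## VII. Bounded Degrees

### A. Proof of Theorem 2

Implicit constants depend only on $\Delta$ and $\kappa$.

*1) Two more typical properties.* Let $R=C_1\log n$. Given the histogram, the past, and the degrees of the discovered nodes, the $i$th edge discovers no new node with probability

$$\alpha_i=1-\frac{\sum_kk(N_k-D_{k,i-1})}{z-2i+1}.$$

We now call a run typical for $\lambda$ if it is $(a,\sqrt{Ra},\Delta)$-typical for all integers $a\in[R,n]$, where $n$ is the true size, and if it also satisfies the following.

- **(T4)** Its histogram obeys $|N_k-\lambda_k|\le\sqrt{RN_k}+R$ for all $k\le\Delta$.
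- **(T5)** For all $a\le\min(n,\ell)$, we have $\big|a-D_a-\sum_{i\le a}\alpha_i\big|\le\big(R\sum_{i\le a}\alpha_i\big)^{1/2}+R$.

Property (T4) is a Poisson tail bound. Property (T5) follows from Freedman's inequality [19], with a union bound over $a$ and over the integer part of $\sum_i\alpha_i$. Together with Lemma 3, these give $\beta\le n^{O(1)}e^{-cR}$. Since $\Gamma=n^{O(1)}$, the conclusion of Lemma 4 holds with probability at least $1-1/n$ when $C_1$ is large. The rest of the proof is deterministic.

Let $a=\lfloor c_0m\rfloor$ for a small constant $c_0$, on which the implicit constants below do not depend. Put $\epsilon=\sqrt{R/a}$. We may assume that $\epsilon$ is below a small constant. Otherwise, for large $C$, the first claim of the theorem is trivial and the second is vacuous.

For each of the two runs, define

$$y=a/z\le c_0/2,\qquad q_k=kN_k\Big/\sum_rrN_r .$$

By (T1) and (T4), for $i\le a$,

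$$t_i=1-\sqrt{1-2i/z}+O(\epsilon y),\qquad \Vert\lambda-N\Vert=O(\sqrt{Rz}), \tag{10}$$

where $\lambda$ is the candidate for which the run is typical.

*2) Repeated listings.* By (T2) and (10),

$$N_k-D_{k,i-1}=N_k(1-2i/z)^{k/2}+O(\epsilon a).$$

Hence $\alpha_i=\sum_kq_k\big(1-(1-2i/z)^{k/2-1}\big)+O(\epsilon y)$. In particular, $\alpha_i=O(y)$. Summing over $i$ and using (T5), we get

$$1-\frac{D_a}{a}=g(q,y)+O(\epsilon\sqrt y+\epsilon^2),\qquad
g(q,y)=\sum_kq_k\int_0^1\big(1-(1-2xy)^{k/2-1}\big)dx. \tag{11}$$

The left side is the same in both runs. For the true $q$, small $c_0$, and all $0\le s\le c_0/2$,

$$\frac{\partial g}{\partial s}(q,s)=\frac12\sum_k(k-2)q_k+O(s)\ \ge\ \frac{\kappa}{4\Delta}.$$

Also, $|g(q,\tilde y)-g(\tilde q,\tilde y)|=O(\tilde y\,\Vert q-\tilde q\Vert)$. Therefore

$$|y-\tilde y|=O\big(\tilde y\,\Vert q-\tilde q\Vert+\epsilon\sqrt{y+\tilde y}+\epsilon^2\big). \tag{12}$$

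*3) Visits after one hit.* At least $a/\Delta-1$ visits have $i_v\le a$. By (11), only $O(c_0+\epsilon)\,a$ of them have $j_v\ge2$. So at least $a/(2\Delta)$ have $j_v=1$.

Let $T(q,t)$ be the probability vector proportional to $q_k(1-t)^k$. By (10), in each run $\rho^\lambda_{\cdot|1}(t_i)=T(q,t_i)+O(\epsilon)$. So (T3) shows that the averages of $T(q,t_{i_v})$ and of $T(\tilde q,\tilde t_{i_v})$ over these visits differ by $O(\epsilon)$.

All these clock values are at most $2c_0$. In this range, $T$ is $O(1)$-Lipschitz in $t$, and the map $q\mapsto T(q,t)-q$ is $O(c_0)$-Lipschitz. Moreover, $|t_i-\tilde t_i|=O(|y-\tilde y|+\epsilon)$ by (10). For small $c_0$, it follows that

$$\Vert q-\tilde q\Vert=O(\epsilon+|y-\tilde y|). \tag{13}$$

*4) Combining the bounds.* Insert (13) into (12). The term $\tilde y\,|y-\tilde y|$ is absorbed by the left side when $c_0$ is small. Using also $\sqrt{y+\tilde y}\le\sqrt{2y}+\sqrt{|y-\tilde y|}$, we obtain

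$$|y-\tilde y|=O(\epsilon\sqrt y+\epsilon^2),\qquad \Vert q-\tilde q\Vert=O(\epsilon).$$

The degree distribution of a run is proportional to $q_k/k$. With (10), this gives $\Vert\widehat p-p\Vert=O(\epsilon)$, which is the first claim.

For the second claim, put $\delta=\epsilon/\sqrt y=\sqrt{Rz}/a$. It is small when $m\ge C\sqrt{n\log n}$, and

$$|z/\tilde z-1|=|\tilde y/y-1|=O(\delta).$$

The number of nodes in a run is $(z-d_0)\sum_kq_k/k$. Since $\epsilon\le\delta$, one more use of (10) gives $|\widehat n/n-1|=O(\delta)$. $\square$

### B. Proof of Theorem 3

Let $d_0=4$. We compare the histogram $(N_3,N_4)=(n/2,n/2)$ with two alternatives.

Give the analyst more information: the degree of each node as soon as it is discovered, and the identity of the stub whenever a known node is hit. At most $8m_0$ edges are revealed. The $i$th edge discovers a node of degree $k\in\{3,4\}$ with probability

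$$\frac{k(N_k-D_{k,i-1})}{z-2i+1},$$

which is bounded away from zero. It selects each of the $O(m_0)$ available stubs of known nodes with probability $1/(z-2i+1)$. By the chain rule, the Kullback–Leibler divergence between two experiments is at most the expected sum of the one-step $\chi^2$ divergences.

The first alternative is $(n/2+2h,\ n/2-2h)$, with $h=\lfloor c_1n/\sqrt{m_0}\rfloor$. Every one-step probability changes by a factor $1+O(h/n)$. So the divergence is $O(m_0h^2/n^2)=O(c_1^2)$.

The second is $(n/2+2h,\ n/2+2h)$, with $h=\lfloor c_1n\min(1,\sqrt n/m_0)\rfloor$. It multiplies the histogram by $1+\eta$, where $\eta=4h/n$. The discovery probabilities change by $O(\eta m_0/n)$. The other outcomes have total probability $O(m_0/n)$, and each changes by a factor $1+O(\eta)$. So the divergence is $O(\eta^2m_0^2/n)=O(c_1^2)$.

For small $c_1$, Pinsker's inequality bounds both total variation distances by $1/3$. Every test within either pair therefore errs with probability at least $1/3$ under one of its two members. The first pair differs by $8h/n$ in the degree distribution, and the second by a factor $1+\eta$ in size. This proves the theorem. $\square$

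## VIII. Practical Recommendations

When a crawl is published, the links to unvisited nodes should be kept. They determine the histogram $Y$, which, in our model, replaces the knowledge of both the crawler and $f$. If the lists cannot be released, the histograms $S$ and $Y$ and the degree of the seed are enough to compute $\widehat N$.

The estimator interprets every repeated listing as a coincidence of the random pairing. In a clustered network, triangles produce repeated listings too, and we would expect $\widehat n$ to be too small. When $f$ is known from another source, comparing it with $\widehat f$ is a useful check of the model.

## IX. Conclusion

In a random graph with a non-degenerate degree distribution of finite mean, the degree counts of the whole graph can be recovered from any crawl that covers a positive fraction of the nodes. One explicit optimization does so for every crawler that learns degrees only by visiting, without using the rule, the order or the coverage. For supercritical graphs with a known degree bound, and coverage up to $1\%$, its worst-case errors are within a factor of order $\sqrt{\log n}$ of what any crawler and estimator can achieve.

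We leave open whether this factor can be removed at a fixed sample size, and what the rates are for heavy-tailed degrees.

## References

[1] M. Kurant, A. Markopoulou and P. Thiran, "Towards unbiased BFS sampling," arXiv:1102.4599, 2011.

[2] K. Avrachenkov, P. Basu, G. Neglia, B. Ribeiro and D. Towsley, "Pay few, influence most: Online myopic network covering," *IEEE INFOCOM Workshops*, 2014.

[3] K. J. Gile, "Improved inference for respondent-driven sampling data with application to HIV prevalence estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[4] I. E. Fellows, "Methods for improved RDS estimation," arXiv:2612.04557, 2026.

[5] P. J. Bickel, V. N. Nair and P. C. C. Wang, "Nonparametric inference under biased sampling from a finite population," *Ann. Statist.*, vol. 20, 1992.

[6] M. S. Handcock, K. J. Gile and C. M. Mar, "Estimating hidden population size using respondent-driven sampling data," *Electron. J. Statist.*, vol. 8, 2014.

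[7] L. Katzir, E. Liberty and O. Somekh, "Estimating sizes of social networks via biased sampling," *WWW*, 2011.

[8] F. W. Crawford, J. Wu and R. Heimer, "Hidden population size estimation from respondent-driven sampling: A network approach," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[9] B. Khan, H.-W. Lee, I. Fellows and K. Dombrowski, "One-step estimation of networked population size: Respondent-driven capture-recapture with anonymity," *PLoS ONE*, vol. 13, 2018.

[10] N. Sapargali, S. Buttazzo and G. Kauermann, "Estimating global network density from snowball samples," arXiv:2608.14129, 2026.

[11] J. Xu, D. Zeng, J. Paisley and Q. Zhao, "Partially observed sparse graphs: The unknown sampling rate is a tail index," arXiv:2609.26199, 2026.

[12] S. K. Thompson and O. Frank, "Model-based estimation with link-tracing sampling designs," *Survey Methodology*, vol. 26, 2000.

[13] M. S. Handcock and K. J. Gile, "Modeling social networks from sampled data," *Ann. Appl. Statist.*, vol. 4, 2010.

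[14] J. H. Kim, "Poisson cloning model for random graphs," *Proc. International Congress of Mathematicians*, 2006.

[15] D. Achlioptas, A. Clauset, D. Kempe and C. Moore, "On the bias of traceroute sampling," *STOC*, 2005.

[16] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. Verw. Gebiete*, vol. 4, 1965.

[17] B. Bollobás and O. Riordan, "An old approach to the giant component problem," *J. Combin. Theory Ser. B*, vol. 113, 2015.

[18] S. Janson, "The probability that a random multigraph is simple," *Combin. Probab. Comput.*, vol. 18, 2009.

[19] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
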